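# Stable Cycles of Fictitious Play in Large Gaussian Games of Every Shape but 2×n

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how common the *fictitious play property* is among games with independent standard normal payoffs. For every shape other than 2×n, with at least two players and at least two strategies per player, *continuous fictitious play* has a stable non-equilibrium cycle with probability tending to one as the number of strategy profiles grows. The bound is uniform over shapes. The cycles also attract discrete fictitious play after suitable initial histories. Thus the 2×n games, where convergence was conjectured by Monderer and Sela and proved by Berger, are the only large shapes in which the property is typical. For uniformly distributed payoffs, we obtain stable cycles with probability tending to one in large two-player games that are not 2×n, and in games with many players and boundedly many strategies each.

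## 1. Introduction

Let $N$ players meet repeatedly in a finite game, each responding optimally to the empirical frequencies of the others' past choices. This is the *fictitious play* (*FP*) of Brown (1951). The game has the *FP property* if the frequencies approach the set of Nash equilibria whatever the initial history. The *CFP property* is the analogue in continuous time.

Monderer and Sela (1997) proved the CFP property for non-degenerate 2×3 games and conjectured it for 2×n games. Berger (2005) proved their conjecture. Other shapes contain counterexamples, by Shapley (1964) and Jordan (1993). These examples do not say whether failure is exceptional or usual.

We answer this question for all large shapes at once. Let $S$ be the set of pure profiles, give each player at least two strategies, and let the payoffs be independent standard normal variables. Since scaling does not affect play, this amounts to choosing the game uniformly from the unit sphere. Our main result is Theorem 6.1:

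> *There are absolute constants $c,C>0$ such that, for every shape other than 2×n, with probability at least $1-C(\log|S|)^{-1/20}$, continuous fictitious play has at least $c(\log|S|)^{1/20}$ exponentially stable non-equilibrium cycles.*

So the probability of the CFP property is one for 2×n games, but it tends to zero for 3×n, for 2×2×n, for n×n and for 2×2×…×2 games. The theorem holds for both independent and joint beliefs. It has consequences for discrete FP, for exponential weights, and for ordinal no-cycling conditions. Theorem 7.1 treats uniform payoffs, for two players and for many players with boundedly many strategies.

The proof has three parts:

1. **Small cycles.** We find a hypersurface of small games across which a stable cycle grows out of a point. A small random game therefore has a stable cycle of diameter at most $\delta$ with probability at least $c\delta$.
2. **Shielding.** A sufficiently small cycle of a subgame has a good chance of meeting no best reply from outside the subgame, compared with the chance for a single point.
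3. **Counting.** A second moment argument shows that many subgames have both features.

The order $\delta$ in the first part matters. A 3×n game offers only about $\log n$ places for such a cycle, each of diameter about $(\log n)^{-1/2}$, so a probability of order $\delta^2$ would not suffice.

Beyond 2×n, the known convergence theorems require special payoffs. Examples are zero-sum games (Robinson (1951)), identical interests (Monderer and Shapley (1996)) and two-player ordinal potential games in continuous time (Berger (2007)). For random games, Galla and Farmer (2013) and Pangallo, Heinrich and Farmer (2019) gave evidence, from statistical physics and simulations, that learning often fails to converge. Rigorous results describe the pure best-reply graph; see Karelas, Lugosi and Zhang (2026) and Johnston, Savery, Scott and Tarbush (2026). A cycle in that graph does not rule out the FP property, as matching pennies shows. Biggar and Papadimitriou (2026) prove that improvement cycles without outgoing arcs are stable. We impose no such condition.

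Several of our tools have earlier sources. Cycles of CFP are the Shapley polygons of Gaunersdorfer and Hofbauer (1995). Linear return maps of determinant one appear in Krishna and Sjöström (1998). Sparrow, van Strien and Harris (2008) study a family of 3×3 games in which a polygon shrinks to the equilibrium. Elliptic orbits in zero-sum games were studied by van Strien (2009) and by Ostrovski and van Strien (2011). Bárány, Vempala and Vetta (2007) counted equilibria of small support through the faces of random polytopes.

Our results concern the existence of attractors, whose basins may be small. We do not determine what FP does from a typical initial belief. In discrete time we allow initial histories of any finite length.

## 2. Notation

The players are $1,\dots,N$, with $N\ge2$. Player $i$ has a strategy set $S^i$ of size $m_i$, where $m_1\ge\dots\ge m_N\ge2$. The list $(m_1,\dots,m_N)$ is the *shape*. The shape is *2×n* if $N=2$ and $m_2=2$.

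Put $S=\prod_iS^i$ and $S^{-i}=\prod_{j\ne i}S^j$. The payoff functions are $U^i:S\to\mathbb R$. In a *Gaussian game* the numbers $U^i(s)$ are independent standard normal variables.

We write $\Delta(A)$ for the probability distributions on a finite set $A$, and identify elements of $A$ with vertices of $\Delta(A)$. Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3. Fictitious Play and Stable Cycles

The *state* is the empirical distribution $z\in\Delta(S)$ of past profiles. It determines a belief $b^i(z)\in\Delta(S^{-i})$ for each player. Following Monderer and Sela, we consider two kinds of beliefs. *Independent* beliefs are the product of the opponents' marginals of $z$. *Joint* beliefs are the marginal of $z$ on $S^{-i}$. The two kinds agree when $N=2$. Fix either kind.

Let $BR(z)$ be the set of pure profiles in which every player $i$ plays a best reply to $b^i(z)$. In logarithmic time, a *CFP process* is an absolutely continuous solution of

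$$\dot z\in\Delta(BR(z))-z. \tag{3.1}$$

For a path $s(1),s(2),\dots$ put $z_t=\frac1t\sum_{j\le t}s(j)$. The path is an *FP process* if $s(t+1)\in BR(z_t)$ for all $t$ after some finite initial history.

A process *approaches equilibrium* if the distance from its profile of marginals to the set of Nash equilibria tends to zero. A game has the FP (CFP) property if all its FP (CFP) processes approach equilibrium.

A *stable cycle* is the orbit $\Gamma$ of a periodic solution of (3.1) with three properties.

- **(S1)** The solution plays pure profiles, with finitely many switches per period, and no other solution starts on $\Gamma$.
- **(S2)** For some $\rho_0,K,\lambda>0$, every solution starting within $\rho_0$ of $\Gamma$ satisfies $\operatorname{dist}(z(t),\Gamma)\le Ke^{-\lambda t}\operatorname{dist}(z(0),\Gamma)$.
- **(S3)** The marginals of some point of $\Gamma$ are not a Nash equilibrium.

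A game with a stable cycle lacks the CFP property. The next lemma transfers this to discrete time by the method of Benaïm, Hofbauer and Sorin (2005).

**Lemma 3.1:** *Let $\Gamma$ be a stable cycle and let $\varepsilon_t\to0$. Take a sufficiently long history whose state is within $\rho_0/2$ of $\Gamma$. Suppose that afterwards, given the past, $s(t+1)$ has a law $\sigma_t$ whose $i$-th marginal is an $\varepsilon_t$-best reply to $b^i(z_t)$, for every $i$. Then with probability at least $1/2$ the set of limit points of $(z_t)$ is $\Gamma$. If all $\sigma_t$ are pure, this holds surely.*

**Proof:** Put $\xi_{t+1}=s(t+1)-\sigma_t$ and $e_t=\sup_{q>t}\big|\sum_{j=t+1}^q\xi_j/j\big|$. Then

$$z_{t+1}-z_t=(\sigma_t-z_t+\xi_{t+1})/(t+1).$$

Place $z_t$ at time $\theta_t=\sum_{j\le t}1/j$ and interpolate linearly. Fix $L\ge1$, larger than the period, with $Ke^{-\lambda L}\le1/4$.

Let $\gamma>0$. If $t$ is large and $e_t$ is small, the interpolation stays within $\gamma$ of a solution of (3.1) during $[\theta_t,\theta_t+2L]$. Otherwise the Arzelà–Ascoli theorem gives a uniformly convergent sequence of offending pieces with $t\to\infty$ and $e_t\to0$. Its limit solves (3.1), because $z\mapsto\Delta(BR(z))$ has a closed graph and convex values. This is a contradiction.

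Write $D_t=\operatorname{dist}(z_t,\Gamma)$, and let $t'$ be the first index with $\theta_{t'}\ge\theta_t+L$. If $D_t\le\rho_0/2$ and $\gamma\le\rho_0/4$, then

$$D_{t'}\le(D_t+\gamma)/4+\gamma\le\rho_0/2,\qquad D_q\le K(D_t+\gamma)+\gamma\quad(t\le q\le t').$$

By Kolmogorov's inequality, after a long enough history all later $e_t$ are small enough for $\gamma=\rho_0/4$, with probability at least $1/2$. Also $e_t\to0$ almost surely. Iterating with $\gamma\to0$ gives $D_t\to0$. Limits of the pieces are then solutions starting on $\Gamma$, and they traverse $\Gamma$ by (S1). In the pure case $e_t=0$. ■

Every non-empty open subset of $\Delta(S)$ contains the states of arbitrarily long histories. Hence a game with a stable cycle also lacks the FP property.

## 4. Small Cycles

A *frame* consists of a base profile and four distinct non-base strategies, called *alternatives* and labelled $1,2,3,4$. Alternatives 1 and 2 belong to one *team*, and 3 and 4 to a disjoint team. A team is either one player with two alternatives or two players with one each. There are thus four types of frames. Team members are *active* and the other players are *passive*.

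Let $R^i$ consist of player $i$'s base strategy and alternatives. The *box* $R=\prod_iR^i$ has at most 16 elements. Let $\omega$ be the vector of all differences

$$U^i(a,s^{-i})-U^i(\text{base},s^{-i}),\qquad a\text{ an alternative of }i,\quad s^{-i}\in R^{-i}.$$

It ranges over a Euclidean space that depends only on the type.

**Proposition 4.1:** *Fix a type of frame and a kind of beliefs. For each $\delta\in(0,1/2]$ there is an open set $\Omega_\delta$ of Lebesgue measure at least $c\delta$, inside a fixed ball $|\omega|\le C_0$, with the following property. Each $\omega\in\Omega_\delta$ determines a closed curve $\Gamma_\omega\subset\Delta(R)$ and a point $z_\omega\in\Gamma_\omega$, continuous in $\omega$. With $v^i(z)=b^i(z)/|b^i(z)|$ and $v^i=v^i(z_\omega)$:*

*(a) Every strategy in every $R^i$ has marginal probability at least $1/4$ under $z_\omega$.*

*(b) For every $i$ we have $|v^i(z)-v^i|\le\delta$ on $\Gamma_\omega$, and the numbers $v^i\cdot U^i(a,\cdot)$, $a\in R^i$, differ by at most $\delta$.*

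*(c) Suppose that, for all $i$ and all $z\in\Gamma_\omega$, no strategy outside $R^i$ is a best reply to $b^i(z)$. Then $\Gamma_\omega$ is a stable cycle. It repeats eight pure profiles, one player moving at a time, and uses every strategy of every $R^i$.*

**Proof:** At a state $z$, let $x_a$ be the marginal probability of alternative $a$. Let $u_a$ be its payoff advantage over its owner's base strategy, against the owner's belief.

*Step 1: a reference family.* Define $\omega(\kappa)$ by requiring, at pure profiles of $R$,

$$\begin{aligned}u_1&=1-4x_3+x_4,& u_3&=-1+(\kappa+2)x_1+(1-\kappa)x_2,\\ u_2&=1+x_3-4x_4,& u_4&=-1+(1-\kappa)x_1+(\kappa+2)x_2.\end{aligned}\tag{4.1}$$

These formulas are affine, so they hold on $\Delta(R)$ for both kinds of beliefs. Put $\omega_0=\omega(2)$. At $\omega_0$ the map $x\mapsto u$ is invertible and vanishes at $x^0=(\frac13,\frac13,\frac13,\frac13)$.

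Name a profile by the alternatives it uses. Our itinerary $s_1,\dots,s_8$ is

$$\{1,4\},\ \{1\},\ \{1,3\},\ \{3\},\ \{2,3\},\ \{2\},\ \{2,4\},\ \{4\}.$$

No team uses two alternatives at once, so this makes sense for every type. Indices are taken modulo 8. Let $a_k$ be the alternative added or dropped between $s_k$ and $s_{k+1}$, and put $H_k=\{u:u_{a_k}=0\}$. Thus $H_0=\{u_1=0\}$. Let $W_k$ be the value of (4.1) at $s_k$.

Consider the *linear motion* which, in phase $k$, goes from $H_{k-1}$ to $H_k$ with constant velocity $W_k$. For $\kappa=2$, start at $p=(0,-15,-21,4)$:

| $k$ | $W_k$ | duration | end point |
|---|---|---|---|
| 1 | $(2,-3,3,-2)$ | 2 | $(4,-21,-15,0)$ |
| 2 | $(1,1,3,-2)$ | 5 | $(9,-16,0,-10)$ |
| 3 | $(-3,2,3,-2)$ | 3 | $(0,-10,9,-16)$ |
| 4 | $(-3,2,-1,-1)$ | 5 | $(-15,0,4,-21)$ |

The exchange $1\leftrightarrow2$, $3\leftrightarrow4$ takes the last point to $p$, and phases 1–4 to phases 5–8. We obtain a closed octagon of total duration 30. Inside phase $k$, the coordinates of the alternatives in $s_k$ are positive and the others are negative. At each vertex exactly one coordinate vanishes, and it crosses zero with nonzero speed.

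For general $\kappa$ near 2, write points of $H_0$ as

$$(0,\,-3d_0,\,-(\kappa+1)(d_1+d_2),\,\kappa d_1).$$

The first four phases last $d_1,d_2,d_3,d_4$, where

$$d_3=\tfrac13(2d_1+d_2),\qquad d_4=\tfrac32d_0+\tfrac56(d_1-d_2).$$

These phases, followed by the exchange, give a linear map $Q_\kappa$ defined by

$$d_0'=d_4,\qquad \kappa d_1'=(\kappa+1)d_3-d_4,\qquad(\kappa+1)(d_1'+d_2')=\kappa(d_2+d_3)+d_4.$$

The full return map is $Q_\kappa^2$, and

$$Q_2=\frac1{36}\begin{pmatrix}54&30&-30\\-27&21&33\\45&5&-11\end{pmatrix}.$$

Its characteristic polynomial is $(\lambda-1)(\lambda^2-\frac79\lambda+1)$. Hence $Q_2^2$ has the simple eigenvalue 1 and a non-real pair of modulus 1.

For the eigenvalue 1, $Q_2$ has right eigenvector $(5,2,5)$ and left eigenvector $(3,7,3)$, with inner product 44. The derivative of $Q_\kappa(5,2,5)$ at $\kappa=2$ is $(0,\frac12,-\frac16)$. Therefore

$$\text{the real eigenvalue of }Q_\kappa\text{ has derivative }3/44\ne0\text{ at }\kappa=2.\tag{4.2}$$

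*Step 2: the return map of nearby games.* Let $\omega$ be near $\omega_0$, and let $z\in\Delta(R)$ move by $\dot z=s_k-z$. Near $u=0$, the advantages obey a smooth equation $\dot u=F_k(u,\omega)$:

- With joint beliefs, $u$ is linear in $z$, and $F_k=u(s_k)-u$.
- With independent beliefs, $u=f_\omega(x)$, where $f_\omega$ is a polynomial map that is a diffeomorphism near $x^0$. Then $F_k=Df_\omega(x)(x(s_k)-x)$, with $x=f_\omega^{-1}(u)$.

A player's belief does not depend on his own play. So in both cases

$$(F_k)_{a_k}=(F_{k+1})_{a_k}\ne0.\tag{4.3}$$

The same fact underlies the improvement principle of Monderer and Sela.

Follow $F_k$ from $H_{k-1}$ to $H_k$ for $k=1,\dots,8$, allowing small negative times for the moment. By transversality this defines smooth times $t_k(u,\omega)$ and a smooth map $\Pi(\cdot,\omega)$ near $0\in H_0$, with $\Pi(0,\omega)=0$.

The derivative $P(\omega)=D\Pi(0,\omega)$ is the composition of the projections $H_{k-1}\to H_k$ along $F_k(0,\omega)$. The $k$-th projection multiplies volume by $|(F_k)_{a_{k-1}}|/|(F_k)_{a_k}|$. By (4.3) the product telescopes, so $|\det P(\omega)|=1$.

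On the reference family $F_k=W_k-u$, and $P$ is the return map of the linear motion. Thus, near $\omega_0$, $P(\omega)$ has a simple real eigenvalue $\mu(\omega)$ and a non-real pair of modulus $\mu^{-1/2}$. We have $\mu(\omega_0)=1$, and $d\mu(\omega_0)\ne0$ by (4.2).

Whenever $F_k=W_k-u$, the vector $e^tu(t)$ performs the linear motion in the time variable $e^t$. Let $\ell(u)$ be the total duration of the linear motion from $u$, which is linear in $u$. Then

$$\Pi(u)=\frac{Pu}{1+\ell(u)}.\tag{4.4}$$

A nonzero fixed point $u^*$ of (4.4) is an eigenvector of $P$, with eigenvalue $\mu=1+\ell(u^*)$. Its return time is $\log\mu$, and $D\Pi(u^*)=(P-u^*\ell)/\mu$. Evaluating this map on $u^*$, and on the quotient by $u^*$, shows that

$$\text{the eigenvalues of }D\Pi(u^*)\text{ are }1/\mu\text{ and the other eigenvalues of }P\text{ divided by }\mu.\tag{4.5}$$

*Step 3: the birth of a cycle.* Let $V$ be the invariant plane of $P(\omega_0)$ that belongs to the non-real pair. For $r\in\mathbb R$ and $y\in V$ put

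$$G(r,y,\omega)=\frac{\Pi(r(p+y),\omega)}r-(p+y).$$

This extends smoothly to $r=0$ and vanishes at $(0,0,\omega_0)$. By (4.4), at that point $\partial_rG=-30p$ and $\partial_yG=(P-I)|_V$. The implicit function theorem gives a locally unique smooth solution $r(\omega),y(\omega)$ of $G=0$. By uniqueness, $r(\omega)=0$ exactly when $\mu(\omega)=1$.

Let $u^*=r(p+y)$ be the resulting fixed point, and let $T=\sum_kt_k$ be its return time. Let $\nu_1$ be the real eigenvalue of $D\Pi(u^*)$, and let $\nu_2$ be the modulus of its non-real pair.

The four smooth functions $r,\ T,\ \log\nu_1,\ \log\nu_2$ vanish on the hypersurface $\{\mu=1\}$. For $\nu_2$ this uses $|\det P|=1$. By Hadamard's lemma, each is $\log\mu$ times a smooth function. The values of these four factors at $\omega_0$ can be computed along the reference family. By (4.4) and (4.5) they are

$$\tfrac1{30},\qquad1,\qquad-1,\qquad-\tfrac32.$$

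Hence there is a small ball $O$ around $\omega_0$ in which $\mu>1$ implies

$$0<r\le C\log\mu,\qquad0<T\le2\log\mu,\qquad\nu_1<1,\qquad\nu_2<1.$$

Divide space and time by $r$. As $\omega\to\omega_0$, the closed orbit through $u^*$ then converges to the octagon, in the $C^1$ sense on each phase. After shrinking $O$, all $t_k$ are positive and the orbit has the sign pattern of the octagon. So, within $R$, the only best-reply profile inside phase $k$ is $s_k$. At the end of that phase the only ones are $s_k$ and $s_{k+1}$.

Let $s(t)$ be the periodic play with these durations. Let $\Gamma_\omega$ be the orbit of the unique periodic solution of $\dot z=s(t)-z$, namely

$$z(t)=\frac1{e^T-1}\int_0^Te^\theta s(t+\theta)\,d\theta,\tag{4.6}$$

and put $z_\omega=z(0)$. This solution projects to the closed orbit just found. Indeed, $u$ (for joint beliefs) or $x$ (for independent beliefs) obeys a linear equation with a unique periodic solution.

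As $\omega\to\omega_0$, each alternative is played a fraction of the period tending to $1/3$, so $x\to x^0$ on $\Gamma_\omega$. This gives (a) for small $O$. The diameter of $\Gamma_\omega$ and the size of $u$ on it are at most $C\log\mu$. Thus (b) holds on

$$\Omega_\delta=\{\omega\in O:0<\log\mu(\omega)<c\delta\}.$$

Since $d\mu\ne0$, the measure of this set is at least a constant times $\delta$.

*Step 4: stability in the whole game.* Assume the hypothesis of (c). Near $\Gamma_\omega$ in $\Delta(S)$, the best replies are determined by the signs of the $u_a$. Near the $k$-th switch, $u_{a_k}$ has the same nonzero derivative for every admissible velocity, as in (4.3). Nearby solutions are therefore unique and cross each switching surface at once. Their return map to $\{u_1=0\}$ is smooth.

We find the eigenvalues of its derivative at $z_\omega$. The coordinates $z(s)$ with $s\notin R$ vanish on $\Gamma_\omega$ and decay at rate 1, so they contribute only $e^{-T}$. On the affine hull of $\Delta(R)$, the submersion $z\mapsto u$ carries the return map to $\Pi$. Its fibres are locally affine. Two points of a fibre have the same switching times, so their difference is multiplied by $e^{-T}$ in one round. The remaining eigenvalues are those of $D\Pi(u^*)$.

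All eigenvalues lie inside the unit circle, and the return map is a local contraction in a suitable norm. This proves (S1) and (S2).

Finally, the marginals on $\Gamma_\omega$ have full support in each $R^i$. They can be an equilibrium only if $f_\omega(x)=0$. This equation has one solution near $x^0$, while $x$ is not constant on $\Gamma_\omega$. This proves (S3). ■

We shall need one consequence of (a). Take two frames with $\omega,\omega'\in\Omega_\delta$, and regard $v^i,v'^i$ as vectors in $\mathbb R^{S^{-i}}$. Then

$$R^{-i}\ne R'^{-i}\quad\Longrightarrow\quad0\le v^i\cdot v'^i\le\rho:=1-2^{-13}.\tag{4.7}$$

Indeed, some opponent's strategy has probability at least $1/4$ under one belief and zero under the other. So some profile has probability at least $1/64$ under one belief and zero under the other. Hence $|v^i-v'^i|\ge1/64$.

## 5. Gaussian Estimates

Put

$$h=\sqrt{1+\log m_1},\qquad\delta=\frac{c_1}{Nh},$$

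where $c_1$ is a small absolute constant. In a Gaussian game, $\omega$ has a non-degenerate normal law that depends only on the type of the frame. Hence $\Pr(\omega\in\Omega_\delta)\ge c\delta$.

Fix a frame and a player $i$. For $a\in S^i$, let $Y_a$ be the restriction of $U^i(a,\cdot)$ to $R^{-i}$. Let $\bar Y$ be the mean of the $Y_a$ over $a\in R^i$. The mean of a normal sample is independent of its differences. Therefore $\omega$, the players' means $\bar Y$, and their vectors $Y_a$ with $a\notin R^i$ are mutually independent.

Given $\omega\in\Omega_\delta$, write $v=v^i$, and let $Y^\perp$ denote the component of $Y$ orthogonal to $v$. Call player $i$ *shielded* if

$$v\cdot\bar Y-v\cdot Y_a>2\delta\,(|\bar Y^\perp|+|Y_a^\perp|)\qquad\text{for all }a\notin R^i.$$

By Proposition 4.1(b), each of his beliefs on $\Gamma_\omega$ is a positive multiple of some $v+w$ with $w\perp v$ and $|w|\le2\delta$. A shielded player thus strictly prefers the uniform mixture on $R^i$ to every outside strategy. If all players are shielded, $\Gamma_\omega$ is a stable cycle.

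Let $\varphi$ be the standard normal density and $\Psi$ its upper tail. The standard bound $\varphi(\tau)/\Psi(\tau)\le1+\tau_+$ gives

$$\Psi(\tau-w)\le\Psi(\tau)\,e^{(1+\tau_+)w}\qquad(w\ge0).\tag{5.1}$$

**Lemma 5.1:** *Let $m=m_i$ and $k=|R^i|$. If $c_1$ is small enough then, given $\omega\in\Omega_\delta$, player $i$ is shielded with probability at least $cm^{-k}$. If $k=1$, the probability is at least $(1-1/N)/m$.*

**Proof:** Choose $\tau$ with $\Psi(\tau)=1/(4m)$, so that $0<\tau\le Ch$. The event $\{v\cdot\bar Y\ge\tau,\ |\bar Y^\perp|\le1\}$ has probability at least $c\Psi(\tau)^k$. For $a\notin R^i$ and small $c_1$, (5.1) gives

$$\Pr\big(v\cdot Y_a+2\delta(1+|Y_a^\perp|)\ge\tau\big)\le\Psi(\tau)\,\mathbb E\,e^{2\delta(1+\tau)(1+|Y_a^\perp|)}\le\frac1{2m}.$$

A union bound proves the first claim.

Now let $k=1$, call the base strategy $0$, and put $g_a=v\cdot Y_a$. The variable $g_0$ is the largest with probability $1/m$. If it is the largest and shielding fails, then $g_a\in[g_0-w_a,g_0]$ for some $a\ne0$, where $w_a=2\delta(|Y_0^\perp|+|Y_a^\perp|)$. The $w_a$ are independent of the $g$'s and distributed as one variable $w$. By (5.1), this event has probability at most

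$$(m-1)\,\mathbb E\!\int\varphi(\tau)(1-\Psi(\tau))^{m-2}\big(\Psi(\tau-w)-\Psi(\tau)\big)\,d\tau\le\frac1m\,\mathbb E\big[e^{(1+M_+)w}-1\big].$$

Here $M$ is independent of $w$ and has density $m(m-1)\varphi\Psi(1-\Psi)^{m-2}$. This is the law of the second largest of $m$ standard normal variables.

The variables $(1+M_+)/h$ and $w/\delta$ have uniformly sub-Gaussian tails, so their product $Z$ satisfies $\mathbb Ee^{cZ}\le C$. By convexity, $\mathbb Ee^{\delta hZ}-1\le C\delta h\le1/N$ for small $c_1$. ■

Call an index $a$ *exposed* for a family $(Y_b)$ if $Y_a$ maximizes some nonzero linear functional over the family. If all players are shielded, every $a\in R^i$ is exposed, since it is a best reply somewhere on $\Gamma_\omega$.

**Lemma 5.2:** *Let $(Y_a,Y_a')$, $1\le a\le m\le m_1$, be i.i.d. pairs whose components are standard normal vectors of dimension at most 16. Fix $k\le6$ indices. The probability that each of them is exposed for $(Y_b)$ or for $(Y'_b)$ is at most $Ch^Cm^{-k}$.*

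**Proof:** We may assume that $m$ is large. Choose $\tau$ with $\Psi(\tau)=(\log m)^2/m$. Take a $(1/\tau)$-net of the unit sphere with at most $C\tau^{16}$ points.

For a net point $v$, some $b$ satisfies $v\cdot Y_b\ge\tau$ and $|Y_b^\perp|\le1$, except with probability $e^{-c(\log m)^2}$. For such $b$, every unit vector $v'$ within $1/\tau$ of $v$ has $v'\cdot Y_b\ge\tau-2/\tau$.

Thus, outside an event of probability $Cm^{-6}$, every exposed vector of either family has norm at least $\tau-2/\tau$. For one index this has probability at most $C\tau^{16}e^{-\tau^2/2}\le Ch^C/m$. These norm conditions are independent across indices. ■

**Lemma 5.3:** *Let $(g_a,g_a')$, $1\le a\le m$, with $m\ge2$, be i.i.d. jointly normal pairs with standard marginals and correlation $q\in[0,\rho]$. A given index maximizes both $g$ and $g'$ with probability at most $(1-c)/m$.*

**Proof:** With probability at least $1/4$, the second largest $g_a$ is nonnegative. Given its value $\tau\ge0$, the largest exceeds $\tau+1$ with probability $\Psi(\tau+1)/\Psi(\tau)\le e^{-1/2}$. So the top two differ by at most 1 with probability at least $c$.

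Write $g'=qg+\sqrt{1-q^2}\,g''$, with $g''$ independent of $g$. Given such a gap, the order of these two indices is reversed in $g'$ with probability at least $c$. Hence the maximizers differ with probability at least $c$. Symmetry among the indices gives the result. ■

## 6. Large Games

**Theorem 6.1:** *There are absolute constants $c,C>0$ such that the following holds for every shape other than 2×n, and for either kind of beliefs. With probability at least $1-C(\log|S|)^{-1/20}$, a Gaussian game has at least $c(\log|S|)^{1/20}$ stable cycles. Each of them repeats eight pure profiles, one player moving at a time.*

**Proof:** By enlarging $C$, we may assume that $|S|$ is large. Note that $\log|S|\le Nh^2$.

We divide the shapes into two classes. In each class we choose a family of frames $F$, and events $E_F$ on which $\omega\in\Omega_\delta$ and all players are shielded. Let $X$ count the events that occur. Different boxes give different cycles, and each box belongs to at most $C$ frames. So there are at least $X/C$ stable cycles. Also, pairs of frames with the same box contribute at most $C\,\mathbb EX$ to $\mathbb EX^2$.

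For a pair of frames, put $k_j=|R^j\cup R'^j|$. Two pairs have the same *pattern* if one is obtained from the other by relabelling each player's strategies. A pattern contains at most $\prod_jm_j^{k_j}$ pairs.

### Class 1: many players, $h<N^2$

Here $\log|S|\le N^5$, so $N$ is large. Use all frames with four active players. Let $E_F$ be the event that $\omega\in\Omega_\delta$ and all players are shielded. By Lemma 5.1 and $(1-1/N)^N\ge1/4$,

$$\Pr(E_F)\ge c\delta\prod_jm_j^{-|R^j|}.$$

Summing over the strategies and over the four active players gives

$$\mathbb EX\ge cN^4\delta\ge cN.$$

The event $E_F$ depends only on the values of each $U^i$ on $S^i\times R^{-i}$. If $R^j\cap R'^j=\emptyset$ for two players $j$, then $R^{-i}\cap R'^{-i}=\emptyset$ for every $i$. In that case $E_F$ and $E_{F'}$ are independent.

It remains to treat pairs with $R\ne R'$ in which at most one player has disjoint sets. Call $j$ *ordinary* if $R^j=R'^j$ is a singleton. At most nine players are not ordinary, and their payoffs determine $\omega$ and $\omega'$. Condition on these payoffs, with $\omega,\omega'\in\Omega_\delta$.

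An ordinary player $j$ has $R^{-j}\ne R'^{-j}$. If both events occur, his base strategy is best against both $v^j$ and $v'^j$. By (4.7) and Lemma 5.3 this has probability at most $(1-c)/m_j$, independently across ordinary players.

For each remaining player, all $k_j$ strategies must be exposed. This condition involves only his own payoffs, so Lemma 5.2 gives

$$\Pr(E_F\cap E_{F'})\le Ch^C(1-c)^{N-9}\prod_jm_j^{-k_j}.$$

There are at most $CN^9$ patterns of this kind. Since $h<N^2$, their total contribution is at most $CN^C(1-c)^N\le C$.

Hence $\operatorname{Var}X\le C\,\mathbb EX+C$. By Chebyshev's inequality, $X\ge cN$ with probability at least $1-C/N$. This suffices, since $N\ge(\log|S|)^{1/5}$.

### Class 2: many strategies, $h\ge N^2$

Here $\log|S|\le h^{5/2}$, so $h$ is large. Write $n=m_1$. The first team is player 1. The second team is player 2 if $m_2\ge3$, and players 2 and 3 otherwise. This is possible because the shape is not 2×n. Use all frames with these teams.

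Put $\eta=h^{-1/8}$, and choose $\tau$ with $\Psi(\tau)=\eta/n$. Then $ch\le\tau\le Ch$. From now on $v,\bar Y,Y_a$ refer to player 1.

Let $E_F^\circ$ be the event that $\omega\in\Omega_\delta$, all other players are shielded, and

$$\tau\le v\cdot\bar Y\le\tau+1/\tau,\qquad|\bar Y^\perp|\le1.\tag{6.1}$$

By Proposition 4.1(b) and $|\omega|\le C_0$, there is an absolute constant $C_1$ such that on $E_F^\circ$

$$v\cdot Y_a\ge\tau-C_1/\tau,\qquad|Y_a-\tau v|\le C_1\qquad(a\in R^1).\tag{6.2}$$

Put $C_2=C_1+4C_1^2$. Let $E_F$ be $E_F^\circ$ together with

$$v\cdot Y_a+2\delta(1+|Y_a^\perp|)<\tau-C_2/\tau\qquad\text{for all }a\notin R^1.\tag{6.3}$$

Conditions (6.1) and (6.3) shield player 1. Given $E_F^\circ$, (5.1) and a union bound show that (6.3) fails with probability at most $Cn\Psi(\tau)=C\eta$. Thus

$$\Pr(E_F^\circ)\le(1+C\eta)\Pr(E_F).\tag{6.4}$$

Given $\omega$, the variable $v\cdot\bar Y$ has variance $1/3$. So (6.1) has probability at least

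$$c\tau^{-1}e^{-3\tau^2/2}\ge c\tau^2\Psi(\tau)^3\ge ch^2\eta^3n^{-3}.$$

Apply Lemma 5.1 to the other players and sum over frames:

$$\mathbb EX\ge c\,\delta h^2\eta^3\ge c\,h^{5/8}/N\ge c\,h^{1/8}.$$

There are three kinds of pairs.

*(i) $R^1\cap R'^1=\emptyset$.* The event $E_F^\circ$ involves only payoffs at profiles whose first coordinate lies in $R^1$. Hence $E_F^\circ$ and $E_{F'}^\circ$ are independent. By (6.4), these pairs contribute at most $(1+C\eta)(\mathbb EX)^2$ to $\mathbb EX^2$.

*(ii) $R^1\cap R'^1\ne\emptyset$ and $R^{-1}=R'^{-1}$.* Suppose that both events occur. Applying (6.2) to a shared strategy gives $|v-v'|\le2C_1/\tau$. For every $a\in R'^1$,

$$v\cdot Y_a=v'\cdot Y_a+(v-v')\cdot(Y_a-\tau v')-\tfrac\tau2|v-v'|^2\ge\tau-C_2/\tau.$$

By (6.3), $a\in R^1$. So the boxes coincide, and these pairs contribute at most $C\,\mathbb EX$.

*(iii) $R^1\cap R'^1\ne\emptyset$ and $R^{-1}\ne R'^{-1}$.* Let $Z_a$ be the restriction of $U^1(a,\cdot)$ to $R^{-1}\cup R'^{-1}$. Its dimension is at most 8. If both events occur, (6.2) gives $|Z_a|\ge\tau-C_1/\tau$ for all $a\in R^1\cup R'^1$. For a shared strategy, $(v+v')\cdot Z_a\ge2(\tau-C_1/\tau)$, so (4.7) gives

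$$|Z_a|\ge\sqrt{2/(1+\rho)}\;(\tau-C_1/\tau).$$

The $Z_a$ are independent, and $e^{-\tau^2/2}\le Ch/n$. These norm conditions therefore have probability at most $Ch^Cn^{-k_1-c}$.

Apply Lemma 5.2 to every other player. All the conditions used involve different players' payoffs, so the bounds multiply. There are at most $C^N$ patterns, and $N\le h^{1/2}$. The total contribution is at most

$$(Ch^C)^Nn^{-c}\le C\exp\big(Ch^{1/2}\log h-ch^2\big)\le C.$$

Altogether,

$$\operatorname{Var}X\le C\eta(\mathbb EX)^2+C\,\mathbb EX+C.$$

By Chebyshev's inequality, $X\ge ch^{1/8}$ with probability at least $1-Ch^{-1/8}$. Finally, $h^{1/8}\ge(\log|S|)^{1/20}$. ■

Berger (2005) proved that every non-degenerate 2×n game has the CFP property. Gaussian games are almost surely non-degenerate. With Lemma 3.1 we obtain a dichotomy.

**Corollary 6.2:** *A Gaussian 2×n game has the CFP property with probability one. A Gaussian game of any other shape has neither the CFP property nor the FP property, with probability at least $1-C(\log|S|)^{-1/20}$.*

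The no-cycling conditions of Monderer and Sela depend only on the *better-reply structure*. This is each player's ranking of his strategies against each pure profile of his opponents. In a Gaussian game all structures without ties are equally likely. This gives a statement that refers to no payoff distribution.

**Corollary 6.3:** *Fix a shape other than 2×n. A condition on the better-reply structure that implies the FP property, or the CFP property, holds for at most a fraction $C(\log|S|)^{-1/20}$ of the structures without ties.*

Under *exponential weights*, each player $i$ independently chooses $a$ at time $t+1$ with probability proportional to $\exp\big(\gamma_t\sum_{j\le t}U^i(a,s^{-i}(j))\big)$. The link between this rule and best-reply dynamics is known; see Hofbauer, Sorin and Viossat (2009).

**Corollary 6.4:** *Fix a shape other than 2×n. With probability at least $1-C(\log|S|)^{-1/20}$, a Gaussian game has the following property. For every positive sequence $\gamma_t$ with $t\gamma_t\to\infty$, the empirical frequencies of exponential weights have positive probability of not approaching equilibrium.*

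**Proof:** The rule gives a $(\log m_1)/(t\gamma_t)$-best reply to joint beliefs, and every finite history has positive probability. Apply Theorem 6.1 and Lemma 3.1. ■

## 7. Uniform Payoffs

For uniform payoffs we do not treat all shapes, but we settle two families.

**Theorem 7.1:** *Let the payoffs be independent and uniform on $[0,1]$. The probability that the game has a stable cycle tends to one*

*(a) for either kind of beliefs, as $N\to\infty$ with $m_1$ bounded;*

*(b) for $m\times n$ games as $n\to\infty$, uniformly in $3\le m\le n$.*

**Proof of (a):** Here constants may depend on the bound for $m_1$. Take $C_0\ge1$, and rescale the payoffs to $[-3C_0,3C_0]$. Put $\delta=c_1/N$ and use the frames of Class 1. Let $E_F$ require the following:

- $\omega\in\Omega_\delta$.
- For each active player, $Y_a$ has positive entries if $a\in R^i$, and negative entries otherwise.
- For each passive player, with base strategy $0$, we have $v\cdot(Y_0-Y_a)>\delta|Y_0-Y_a|$ for all $a\ne0$.

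Proposition 4.1(c) then applies. The first two requirements have probability at least $c\delta$, as one sees by taking the active players' base payoffs in $[C_0,2C_0]$. The vector $Y_0-Y_a$ is bounded, and its product with $v$ has a bounded density. So a passive player meets the third requirement with probability at least $1/m_i-C\delta\ge(1-1/N)/m_i$. Thus $\mathbb EX\ge cN^3$.

The bound of Lemma 5.2 is now trivial. The bound of Lemma 5.3 also persists when $v\cdot v'\le\rho$. Indeed, with probability at least $c$, two strategies have positive payoff vectors on $R^{-i}\cup R'^{-i}$ whose difference is close to $(v-v')/2$, while all other strategies have negative payoffs there. The best replies to $v$ and $v'$ then differ.

The computation of Class 1 now gives $\operatorname{Var}X\le C\,\mathbb EX+C$. ■

**Proof of (b):** We use a different cycle, and work with costs, equal to one minus payoffs. Take a frame with rows $0,1,2$ and columns $0,3,4$, where $0$ is the base. Write the row player's costs on the box as $\varepsilon'A$, and the column player's as $\varepsilon\operatorname{diag}(1,L,L)B$. Here $L$ is large, and $(A,B)$ is near

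$$A_0=\begin{pmatrix}2&2&2\\1&3&2\\1&2&3\end{pmatrix},\qquad B_0=\begin{pmatrix}2&3&3\\2&1&2\\2&2&1\end{pmatrix}.$$

Measure the two players' advantages in units $\varepsilon'$ and $\varepsilon$. Use the itinerary

$$\{1\},\ \{1,3\},\ \{3\},\ \emptyset,\ \{2\},\ \{2,4\},\ \{4\},\ \emptyset.$$

At $(A_0,B_0)$, the first four velocities of the linear motion are

$$(1,1,L,0),\quad(-1,0,L,0),\quad(-1,0,-1,-1),\quad(1,1,-1,-1).$$

From $(0,-y_1,-y_2,-y_3)$ these phases last $y_2/L,\ y_2/L,\ y_2$ and $d=y_1-y_2/L$. After the exchange $1\leftrightarrow2$, $3\leftrightarrow4$, they give the map

$$(y_1,y_2,y_3)\mapsto(y_2-d,\ y_2+y_3+d,\ d).$$

At $1/L=0$, its characteristic polynomial is $(\lambda+1)(\lambda^2-\lambda-1)$. The dominant eigenvalue is the golden ratio $\phi$, with eigenvector $(\phi,\phi^3,1)$. Since $y_2>y_1>0$ and $y_3>0$, the signs along this motion agree with the itinerary.

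In phases that use row $a\in\{1,2\}$, measure time and $u_a$ in units of $1/L$. All durations and vertices are then continuous in $(A,B,1/L)$, up to $1/L=0$. Hence there are a neighbourhood $O'$ of $(A_0,B_0)$, with all entries in $[\frac12,4]$, and a constant $L_0\ge100$ with the following property. For $(A,B)\in O'$ and $L\ge L_0$, the return map has a simple dominant eigenvalue near $\phi^2$, and its eigenvector has the required signs.

In a two-player game, $\dot u=u(s_k)-u$. So (4.4) and (4.5) give an attracting closed orbit, and (4.6) lifts it to a curve $\Gamma\subset\Delta(R)$. The proof of (S1) and (S2) in Step 4 applies, provided no outside strategy is a best reply on $\Gamma$. Property (S3) holds because, inside a phase, best replies are unique while the marginals are mixed.

Phases that use row 1 or 2 have length of order $1/L$, and the others have length of order 1. By (4.6), all three columns and row 0 have probability at least $c$ on $\Gamma$. Rows 1 and 2 have probability in $[c/L,C/L]$. So there is a constant $C_3\ge4$ such that $\Gamma$ is a stable cycle whenever:

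- **(α)** every outside row costs more than $C_3\varepsilon'$ in one of the three columns;
- **(β)** every outside column costs more than $C_3\varepsilon$ in row 0, or more than $C_3L\varepsilon$ in row 1 or 2.

Put $\eta=(\log n)^{-1/4}$. Let $L$ range over the powers of 100 in $[L_0,n^{1/4}]$. Define $\varepsilon'$ and $\varepsilon$ by

$$m(C_3\varepsilon')^3=\tfrac12,\qquad nL^2\varepsilon^3=\eta.$$

Then $L\varepsilon\le n^{-1/4}$. For each frame and each $L$, let $E^\circ$ be the event that $(A,B)\in O'$ and (α) holds. Let $E$ require (β) as well, and let $X$ count the events $E$ that occur.

We have $\Pr(E^\circ)\ge cm^{-3}(\eta/n)^3$. Condition (β) is independent of $E^\circ$ and fails with probability at most $C_3^3\eta$. Therefore

$$\mathbb EX\ge c\eta^3\log n=c(\log n)^{1/4}.$$

Again there are three kinds of pairs.

*(i) The column triples are disjoint.* The two events $E^\circ$ are independent. These pairs contribute at most $(1+C\eta)(\mathbb EX)^2$ to $\mathbb EX^2$.

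*(ii) A column is shared and the row sets agree.* Suppose that both events occur. The smallest of the shared column's three costs lies in the base row and belongs to $[\varepsilon/2,4\varepsilon]$. These intervals are disjoint for different $L$. So the base rows and the values of $L$ agree, and (β) forces the column sets to agree. The contribution is at most $C\,\mathbb EX$.

*(iii) A column is shared and the row sets differ.* Each row involved has three specified row-player costs below $4\varepsilon'$, which has probability at most $C/m$. Likewise, the column-player costs of each column involved satisfy a condition of probability at most $C/n$. The shared column also has a fourth specified cost below $4n^{-1/4}$. These conditions are independent. Summing over patterns and scales gives at most $Cn^{-1/4}(\log n)^2\le C$.

Chebyshev's inequality gives $\Pr(X=0)\le C(\log n)^{-1/4}$. ■
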